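# Worst-Case Precision and Memory of Population Codes under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $N$ independent Poisson neurons with bounded rates and bump-shaped tuning can encode an angle with mean squared error of order $\ln N/N^2$. We determine how far the assumption of independence can be weakened. Suppose only that every $k$ neurons are independent, put $m=\lfloor k/2\rfloor$, and take the worst case over the remaining correlations. For Gaussian tuning without baseline firing, the error at the best width is of order $mN^{-2m/(m+1)}$ for $1\le m\le\ln N$. The $\ln N/N^2$ law for these codes is therefore guaranteed exactly when $k$ is at least of order $\ln N$. With a fixed positive baseline and fixed even $k$, the error is of order $N^{-(2m+1)/(m+2)}$. The best unimodal code has error of order $1/N$ for $k=2,3$, of order $\ln N/N^2$ for $k=4,5$, and of order $1/N^2$ for fixed $k\ge6$. For $k=2,3$, no code of any shape guarantees superlinear precision. We also find, up to constants, the optimal worst-case error at every delay for unimodal memory networks that re-encode their state in discrete time windows. The main tool is a construction that hides many rare events in one $k$-wise independent distribution.

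---

Many brain areas represent a continuous variable by the location of a bump of neural activity. Each neuron is noisy, so the precision of such a representation comes from pooling. One might expect precision, the inverse of the mean squared error (MSE), to grow in proportion to the number of neurons. It can grow much faster if the tuning curves narrow as the population grows [1,2].

We consider a stimulus $\phi$ drawn uniformly from the circle, with $|\phi-\psi|$ denoting circular distance. A *code* assigns to neuron $i\in\{1,\dots,N\}$ a mean spike count $a_i(\phi)\in[0,\mu]$. The bound $\mu=T\lambda_{max}$, the observation time multiplied by the peak rate, is fixed. The Gaussian bump code with width $\sigma$ and baseline $\epsilon$ is

$$a_i(\phi)=\mu\left[(1-\epsilon)e^{-|\phi-\phi_i|^2/2\sigma^2}+\epsilon\right],\qquad \phi_i=2\pi i/N.\tag{1}$$

We write $P_\phi$ for the law of the response $\vec r=(r_1,\dots,r_N)$ when the counts are independent Poisson variables with these means.

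Kim, Fiete and Schwab [1] divided the error of this code into local errors, governed by the Fisher information $J$, and threshold errors, caused at $\epsilon=0$ by trials with no spikes. Let $\Lambda=\mu N\sigma/\sqrt{2\pi}$, which approximates the total mean count of a narrow bump. Let $\beta=\pi^2/3$ be the MSE of a random guess. To leading order, their estimate is

$$MSE\simeq\frac{2\pi\Lambda}{(\mu N)^2}+\beta e^{-\Lambda}.\tag{2}$$

Its minimum is of order $\ln N/N^2$. They supported this law with simulations, and reported the same scaling for a small baseline and for the diffusivity of a memory network.

The second term of Eq. (2) uses the joint independence of all responding neurons. Recordings usually establish much less, such as weak correlations between pairs [3], and populations can fall silent more often than their pairwise statistics predict [4]. Pairwise correlations are known to limit information when they mimic changes in the stimulus [5]. Triplet correlations have been shown numerically to affect discrimination in small populations whose pairwise statistics are fixed [6]. This leaves two questions, which we answer in this Letter. To what order must correlations vanish before the law of Ref. [1] is guaranteed? And if they vanish only to a fixed order, how much precision can a better code recover?

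A *population* is a measurable family of response laws $Q_\phi$. It is *$k$-wise independent* if every $k$ neurons have the same joint law under $Q_\phi$ as under $P_\phi$, for every $\phi$. It is *$k$-uncorrelated* if it meets the weaker condition that all joint moments of degree at most $k$ agree with those of $P_\phi$. Throughout, $k\ge2$ and $m=\lfloor k/2\rfloor$.

We define $MSE_k$ as the supremum, over $k$-uncorrelated populations, of the MSE of the best decoder that knows $Q$. Our upper bounds use decoders that do not know $Q$. Our lower bounds use $k$-wise independent populations, except for the exact constant in Theorem 1(b). Every order of magnitude below thus holds for both classes.

We take $N$ large and write $\asymp$ for equality up to constant factors. Constants $c,C$ may depend on $\mu$, $\epsilon$ and $k$, but in Lemmas 1 and 2 and Theorem 1(a) they do not depend on $k$. The first few orders of the optimized $MSE_k$ are:

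| Code | $k=2$ | $k=4$ | $k=6$ |
|---|---|---|---|
| Gaussian, $\epsilon=0$ | $N^{-1}$ | $N^{-4/3}$ | $N^{-3/2}$ |
| Gaussian, $0<\epsilon<1$ | $N^{-1}$ | $N^{-5/4}$ | $N^{-7/5}$ |
| Best unimodal code | $N^{-1}$ | $N^{-2}\ln N$ | $N^{-2}$ |
| Best code of any shape | $N^{-1}$ | $N^{-2}$ | $N^{-3}$ |

We start by asking how often a misleading response can occur without changing the statistics of any $k$ neurons. Benjamini, Gurel-Gurevich and Peled [7] and Peled, Yadin and Yehudayoff [8] treated one such event. For fixed $k$ and fixed bias, the largest probability that $n$ $k$-wise independent bits all equal one is of order $n^{-m}$. We need many events, on overlapping sets of neurons, to reach probabilities of this order in the same distribution. Mixing $L$ separate constructions would lose a factor of $L$. The following lemma avoids that loss.

**Lemma 1.** *Let $P=\bigotimes_iP_i$ and $\nu^j=\bigotimes_i(1+\chi_{ij})P_i$, $j=1,\dots,L$, be product probability laws. Suppose that $w_{ij},z_{ij}\ge0$ and $W_j>0$ satisfy*

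$$|\chi_{ij}|\le w_{ij}z_{ij},\qquad\sum_jw_{ij}\le1,\qquad\sum_iz_{ij}^2\le mW_j,\qquad\sum_jW_j^{-m}\le1.\tag{3}$$

*Then there is a law $Q$ that agrees with $P$ on every $2m$ coordinates and satisfies, as a measure,*

$$Q\ge c^m\sum_jW_j^{-m}\nu^j,\tag{4}$$

*with $c>0$ absolute. If also $|\chi_{ij}|\le B$ for all $i,j$, where $B\ge1$, then $2m$ may be replaced by $2m+1$, with $c$ depending only on $B$.*

The weights $w_{ij}$ divide the randomness of neuron $i$ among the events. The proof is in the Supplemental Material.

To apply the lemma, we give each neuron a random *gate* $b_i\in\{0,1\}$, which is closed ($b_i=0$) with probability $e^{-\mu}$. Independently, let $\omega_i$ be a unit-rate Poisson process on $(0,\mu]$, conditioned to be nonempty. Put

$$y_i(\phi)=\#\{u\in\omega_i:u\le a_i(\phi)\},\qquad r_i=b_i\,y_i(\phi).$$

Then $r_i$ is Poisson with mean $a_i(\phi)$, and $\mathbb Ey_i=\kappa a_i$ with $\kappa=1/(1-e^{-\mu})$. We draw the $\omega_i$ independently and let the joint law of the gates depend on $\omega$ and $\phi$. If the gates are conditionally $k$-wise independent with the stated marginals, the population is $k$-wise independent. Forcing a gate closed corresponds to $|\chi|\le B:=e^\mu$.

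This gives a version of the bounds of Refs. [7,8] for Poisson counts with unequal means.

**Lemma 2.** *In a $2m$-uncorrelated population, a set of neurons with total mean count $A$ is silent with probability*

$$p_0\le\Big(\sum_{d=0}^mA^d/d!\Big)^{-1}.\tag{5}$$

*Conversely, if $\sum_ia_i(\phi)\le A$ for all $\phi$, some $(2m+1)$-wise independent population is entirely silent, at every $\phi$, with probability*

$$p_0\ge(1+CA/m)^{-m}.\tag{6}$$

*Proof.* The orthonormal Charlier polynomials $h_d$ of the Poisson law with mean $A$ satisfy $h_d(0)^2=A^d/d!$. Let $H=\sum_{d\le m}h_d(0)h_d$, and let $M$ be the total count of the set. Then $p_0H(0)^2\le\mathbb EH(M)^2=H(0)$, which is Eq. (5).

For $A\le m$, independent neurons give $p_0\ge e^{-A}\ge(1+2A/m)^{-m}$. For $A>m$, the set $S=\{i:y_i(\phi)>0\}$ has size at most $2\kappa A$ with probability at least $1/2$. When it does, apply Lemma 1 to the single law that closes the gates in $S$. Take $w_i=1$, $z_i=B\mathbf 1_{i\in S}$ and $W=2\kappa B^2A/m$. This gives $p_0\ge\frac12(c/W)^m$, which implies Eq. (6). ∎

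Silent trials contribute at least $\beta\inf_\phi p_0$ to the MSE of any decoder. The exponential in Eq. (2) thus gives way to a power law, and the optimal width changes accordingly.

**Theorem 1.** *For the code (1) with $\epsilon=0$, let $MSE_k^*=\inf_\sigma MSE_k$.*

*(a) Uniformly for $1\le m\le\ln N$,*

$$MSE_k^*\asymp\frac{m\,N^{2/(m+1)}}{N^2}.\tag{7}$$

*(b) For fixed $k\ge4$ and $\Lambda\asymp N^{2/(m+1)}$, the worst case over $k$-uncorrelated populations is*

$$MSE_k=(1+o(1))\left[\frac{2\pi\Lambda}{(\mu N)^2}+\frac{\beta\,m!}{\Lambda^m}\right].\tag{8}$$

*The optimum satisfies*

$$\Lambda^*\sim\left[\frac{\pi}{6}\,m\cdot m!\,(\mu N)^2\right]^{1/(m+1)},\qquad MSE_k^*\sim\Big(1+\frac1m\Big)\frac{2\pi\Lambda^*}{(\mu N)^2}.\tag{9}$$

Since $MSE_k$ is nonincreasing in $k$, part (a) shows that $MSE_k^*=O(\ln N/N^2)$ if and only if $k$ is at least of order $\ln N$. For independent neurons, threshold errors become negligible at the optimal width [1]. In Eq. (9) they make up a fraction $1/(m+1)$ of the error.

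*Proof of (a).* We use three standard estimates, checked in the Supplemental Material. First, with $x_i\in[-\pi,\pi)$ the signed displacement from $\phi$ to $\phi_i$,

$$\sum_ia_i\le\Lambda+C,\qquad\sum_ia_ix_i^2\le\sigma^2(\Lambda+C),\qquad J\le(\Lambda+C)/\sigma^2.\tag{10}$$

Second, if a family of laws is absolutely continuous in $\phi$ and has Fisher information at most $\bar J$, then

$$MSE\ge1/(\bar J+\pi^2).\tag{11}$$

Third, consider a set of $2m$-uncorrelated neurons with total mean at most $A$, where $A\ge m$. For weights $|c_i|\le1$,

$$\mathbb E\Big[\sum_ic_i(r_i-a_i)\Big]^{2m}\le(3mA)^m.\tag{12}$$

Put $R=N^{2/(m+1)}$, so that $R\ge e$, $mR\ge\ln N$ and $R^{-m}=R/N^2$. Fix a small constant $\delta>0$. If $\Lambda\le\delta mR$, then Eqs. (6) and (10) give a population with

$$p_0\ge(1+R/10)^{-m}\ge(2/R)^m\ge mR/N^2.$$

If $\Lambda>\delta mR$, then $J\le CN^2/(mR)$, and Eq. (11) gives $MSE\ge cmR/N^2$ already for independent neurons. This proves the lower bound.

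For the upper bound, decode by the direction of the population vector, guessing at random if it vanishes. Relative to $\phi$, its components are $X=\sum r_i\cos x_i$ and $Y=\sum r_i\sin x_i$. For $\sigma\le1$ and large $\Lambda$, the Riemann sums behind Eq. (10) also give $\mathbb EX\ge c\Lambda$ and $\mathbb EY^2\le\sigma^2(\Lambda+C)$. When $X>0$, the angular error is at most $|Y|/X$. Bounding the probability of $\{X<(1-\eta)\mathbb EX\}$ by Eq. (12), we get, for $0<\eta<1$ and $\Lambda\ge m$,

$$MSE_k\le\frac{\sigma^2(\Lambda+C)}{(1-\eta)^2(\mathbb EX)^2}+\pi^2\Big(\frac{Cm}{\eta^2\Lambda}\Big)^m.\tag{13}$$

Take $\eta=1/2$. For $m=1$, choose $\sigma=1$. For $m\ge2$, choose $\Lambda$ to be a large constant times $mR$, which gives $\sigma\le1$ for large $N$. Both terms are then $O(mR/N^2)$. ∎

Part (b) is proved in the Supplemental Material.

We next allow baseline firing. A threshold error can now arise from a false bump at any of about $1/\sigma$ locations. For independent neurons each false bump is exponentially unlikely, and their number does not affect the scaling. Under limited independence, Lemma 1 lets each occur with probability of order $(N\sigma)^{-m}$ in a single population. Balancing their total against the local error $\sigma/N$ gives a smaller precision exponent whenever $m\ge2$.

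**Theorem 2.** *For the code (1) with fixed $0<\epsilon<1$ and fixed even $k=2m$,*

$$\inf_\sigma MSE_k\asymp N^{-(2m+1)/(m+2)}.\tag{14}$$

*This order is attained at a width $\sigma\asymp N^{-(m-1)/(m+2)}$.*

The proof is in the Supplemental Material.

Could a different code do better? Grid-like codes can be exponentially precise when neurons are independent [9]. At a fixed order of independence, every code is limited to a power law.

**Theorem 3.** *For fixed $k$, the infimum of $MSE_k$ over all codes with $0\le a_i\le\mu$ is of order $N^{-m}$. In particular, every such code has a $3$-wise independent population with $MSE\ge c/N$.*

*Proof.* The lower bound is Eq. (6) with $A=\mu N$. For the upper bound, assign $n_j=\lfloor(2^{1/m}-1)2^{-j/m}N\rfloor$ neurons to the $j$th binary digit of $\phi/2\pi$, for each $j\ge1$. These numbers sum to at most $N$. The neurons have mean $\mu$ if their digit is one and mean zero otherwise, and the digit is read as one if any of them fires. By Eq. (5), it is misread with probability at most $C(1+n_j)^{-m}\le C2^jN^{-m}$. If it is the first misread digit, the squared error is $O(4^{-j})$. Summing over $j$ gives $O(N^{-m})$. ∎

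Between Gaussian codes and arbitrary codes lie the *unimodal* codes, for which every set $\{\phi:a_i(\phi)\ge u\}$ is an arc, possibly empty or the whole circle. Shapes, widths, baselines and preferred angles may vary across neurons and with $N$. For this class we treat representation and memory together.

We model a memory network in discrete windows of length $T$. Its state is an angle, initially $\theta_0=\phi$. In window $\tau$ it draws a fresh response from $Q_{\theta_{\tau-1}}$ and computes $\theta_\tau$ from that response by an arbitrary rule, which may depend on $\tau$. This idealization allows both continuous and discrete attractors. Let $\mathcal E_k(t)$ be $\mathbb E|\theta_t-\phi|^2$, minimized over update rules, then maximized over $k$-uncorrelated populations, then minimized over unimodal codes. The sensory problem is the case $t=1$.

**Theorem 4.** *For fixed $k$, uniformly over integers $t\ge1$,*

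$$\mathcal E_k(t)\asymp\frac1{N^2}\sum_{n=1}^Nn\min\Big(1,\frac t{n^m}\Big).\tag{15}$$

*In particular, for $1\le t\le N^m$,*

$$\mathcal E_k(t)\asymp\begin{cases}t/N,&k=2,3,\\ t\ln(eN^2/t)/N^2,&k=4,5,\\ t^{2/m}/N^2,&k\ge6.\end{cases}\tag{16}$$

For $k=4,5$, the order $\ln N/N^2$ of Ref. [1] returns as the best guarantee available to any unimodal code. It is also the best error per window for delays $t\le N$. The logarithm now arises because errors at every dyadic scale between $1/N$ and $1$ contribute equally. A similar sum over scales governs linear probing with 4-wise independent hashing [10].

*Proof of the lower bound.* Use the gate representation and condition on $\omega$. Each point of $\omega_i$ contributes the indicator of an arc to $y_i$. Let $V(\phi)$ be the sum of the total variations of all the $y_i$ on $[0,\phi]$. It is nondecreasing, integer valued and at most $Z=2\sum_i|\omega_i|$, where $\mathbb EZ=2\kappa\mu N$.

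For $0\le j\le\log_2N$, partition $[0,2\pi)$ into *level-$j$ cells* according to the value of $\lfloor V/2^j\rfloor$. There are at most $Z2^{-j}+1$ cells. Let $S_j(\phi)$ be the set of neurons whose $y_i$ is not constant on the cell containing $\phi$. These sets increase with $j$, and $|S_j|<2^j$.

Let $\nu^j$ close the gates in $S_j$ and leave the others independent. Under $\nu^j$, the law of the response depends on $\phi$ only through its level-$j$ cell.

Let $j(i)$ be the first level at which $i\in S_j$. For $j\ge j(i)$, set

$$w_{ij}=\tfrac17\,2^{-(j-j(i))/4},\qquad z_{ij}=B/w_{ij},$$

and set both to zero for $i\notin S_j$. Then $\sum_jw_{ij}<1$, and

$$\sum_iz_{ij}^2\le49B^2\sum_{l\ge0}2^{j-l}2^{l/2}\le200B^22^j=:W_j.$$

Conditions (3) hold. Lemma 1 therefore gives $(2m+1)$-wise independent gates whose law dominates $\sum_jp_j\nu^j$, where $p_j=c2^{-jm}$ depends on neither $\phi$ nor $\omega$.

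We can thus generate each window by drawing a fresh $\omega$ and an independent label. The label equals $j$ with probability $p_j$, and the gates are then drawn from $\nu^j$. Otherwise the window is unlabeled and uses the remainder of the law.

Let $j^*$ be the largest label in the $t$ windows, or $-\infty$ if there is none. Condition on all labels and all $\omega$, which are independent of $\phi$. In the first window labeled $j^*$, all information about $\phi$ passes through a cell index with at most $Z2^{-j^*}+1$ values. An estimate of a uniform angle from an index with $n$ values has MSE at least $\beta/n^2$. Jensen's inequality in $Z$ now gives, for any update rules,

$$\mathbb E|\theta_t-\phi|^2\ge\frac c{N^2}\,\mathbb E\,4^{j^*}\ge\frac c{N^2}\sum_j4^j\Pr(j^*\ge j).$$

Since $\Pr(j^*\ge j)\ge1-(1-p_j)^t\ge\frac12\min(1,tp_j)$, this is at least a constant times the right side of Eq. (15). ∎

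*Proof of the upper bound.* We combine two established ideas, sharp-edged tuning [11] and discrete attractors [12]. Put $K=\lfloor N/3\rfloor$. For $\phi\in[\phi_l,\phi_{l+1})$, give neurons $l,\dots,l+K-1$ (modulo $N$) mean $\mu$, and all others mean zero. Let $G\le K$ be the length of the silent run at the start of this block. By Eq. (5), $\Pr(G\ge n)\le Cn^{-m}$. If any neuron fires, the index $l+G$ can be read from the response, because all active neurons lie within a third of the ring.

Let $h=\lceil t^{1/m}\rceil$. If $h>K$, the right side of Eq. (15) is bounded below by a constant and there is nothing to prove. Otherwise, mark sites on the ring with consecutive gaps between $h$ and $2h$. The update moves the state to the last marked site at or before $l+G$, or to a fixed marked site after a silent window.

Measure distance in units of $2\pi/N$. From a marked site, the state moves by at most $D=2G\,\mathbf 1_{G\ge h}$. The first window adds at most $2h+1$ to this. Conditional on any past,

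$$t\,\mathbb ED^2\le C\Big(h^2+t\sum_{n=h}^Nn^{1-m}\Big),\qquad(\mathbb ED)^2\le\Pr(G\ge h)\,\mathbb ED^2\le\frac Ct\,\mathbb ED^2.$$

Expanding the square of the total displacement bounds its expectation by $C(h^2+t\sum_{n=h}^Nn^{1-m})$, as required. ∎

Superlinear precision thus rests on the rarity of collective events that low-order statistics only partly constrain. Independence of all pairs and triplets cannot guarantee it for any code with bounded rates. Vanishing correlations through fourth order can, and sharp tuning curves then guarantee polynomially more precision than Gaussian ones. These are worst-case statements. We have not shown that a particular circuit produces the extremal correlations, and Theorem 4 concerns the discrete-time model, not the continuous dynamics simulated in Ref. [1].

## Supplemental Material

### Proof of Lemma 1

We use linear programming duality, as in Refs. [7,8], and hypercontractivity, as in Ref. [13]. A Riesz product, the classical device behind Sidon's inequality, handles the events simultaneously. Let $k$ be $2m$ or $2m+1$, according to the case.

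For a real array $x=(x_{ij})$, define the signed product measure

$$P^x=\bigotimes_i\Big(1+\sum_jx_{ij}\chi_{ij}/z_{ij}\Big)P_i,$$

with $0/0=0$. Each factor has total mass one. The $P^x$-measure of an event involving $k$ coordinates is therefore a multilinear polynomial in $x$ of degree at most $k$.

By Eq. (3), $P^x$ is a probability law at every point of the cube $x_{ij}=\pm1$. Let $z^j$ be the array that agrees with $z$ in column $j$ and vanishes elsewhere. Then $P^0=P$ and $P^{z^j}=\nu^j$. In the odd case, $P^{-z^j/B}$ is also a probability law.

Let $\mathcal X$ consist of the cube and, in the odd case, the points $-z^j/B$. Put $p_j=c^mW_j^{-m}$. It suffices to find a nonnegative measure $\rho$ on $\mathcal X$ such that

$$\int g\,d\rho=g(0)-\sum_jp_jg(z^j)$$

for all multilinear $g$ of degree at most $k$. Then $Q=\int P^x\,d\rho+\sum_jp_j\nu^j$ has the required properties. Choosing the lexicographically least solution makes $Q$ measurable in any parameters.

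By Farkas' lemma, $\rho$ exists provided that every such $g$ that is nonnegative on $\mathcal X$ satisfies

$$\sum_jW_j^{-m}g(z^j)\le c^{-m}g(0).\tag{S1}$$

Take norms and expectations under the uniform law on the cube. Bonami's inequality states that $\|f\|_4\le3^{k/2}\|f\|_2$ for $f$ of degree at most $k$ [14]. With Hölder's inequality it gives $\|f\|_2\le3^k\|f\|_1$. Since $g\ge0$ on the cube, $\|g\|_2\le3^kg(0)$.

For $d\ge1$, let $g_{jd}$ be the part of $g$ that has degree exactly $d$ and involves only column $j$. By Cauchy–Schwarz,

$$|g_{jd}(z^j)|\le\|g_{jd}\|_2\sqrt{(mW_j)^d/d!}\le e^{m/2}W_j^{d/2}\|g_{jd}\|_2.$$

In the odd case, adding $B^kg(-z^j/B)\ge0$ to $g(z^j)$ cancels the term of degree $2m+1$. In both cases, with $B$ read as $1$ in the even case,

$$g(z^j)\le2B^k\Big[g(0)+e^{m/2}\sum_{d=1}^{2m}W_j^{d/2}\|g_{jd}\|_2\Big].\tag{S2}$$

We claim that for $1\le d\le2m$,

$$\sum_jW_j^{d/2-m}\|g_{jd}\|_2\le3^kg(0).\tag{S3}$$

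Note that Eq. (3) implies $W_j\ge1$. For $d\le m$, the claim follows from Cauchy–Schwarz, because $\sum_jW_j^{d-2m}\le1$ and the $g_{jd}$ are orthogonal parts of $g$.

For $d>m$, discard the columns with $g_{jd}=0$. On polynomials $f$ of degree at most $k$ in column $j$, the functional

$$f\mapsto3^{-k}\,\mathbb E[fg_{jd}]/\|g_{jd}\|_2$$

is bounded in absolute value by $\|f\|_1$. By the Hahn–Banach theorem, it is represented by a function $\psi_j$ of column $j$ with $|\psi_j|\le1$. The part of $\psi_j$ of degree at most $k$ is exactly $3^{-k}g_{jd}/\|g_{jd}\|_2$.

Different $\psi_j$ use disjoint variables. A product of two or more therefore contains only monomials of degree at least $2d>k$, and is orthogonal to $g$. Hence

$$0\le\mathbb E\Big[g\prod_j(1-\psi_j)\Big]=g(0)-3^{-k}\sum_j\|g_{jd}\|_2.$$

As $W_j^{d/2-m}\le1$, this proves Eq. (S3).

By Eqs. (S2) and (S3), the left side of Eq. (S1) is at most $2B^k(1+2me^{m/2}3^k)g(0)$. This is at most $c^{-m}g(0)$ for a suitable $c$ depending only on $B$. ∎

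### The standard estimates

Let $F(x)=e^{-x^2/2\sigma^2}$ on $[-\pi,\pi)$. For a function $f$ on the circle, $\sum_if(x_i)$ differs from $(N/2\pi)\int f$ by at most the total variation of $f$. The functions $F$, $F\cos x$, $F\sin x$ and $x^2F$ have variations $O(1)$, $O(1)$, $O(\sigma)$ and $O(\sigma^2)$.

At $\epsilon=0$, this gives the first two bounds in Eq. (10) and $|\mathbb EY|\le C\sigma$. Hence $\mathbb EY^2\le\sigma^2(\Lambda+C)$. It also gives $\mathbb EX=\gamma(\sigma)\Lambda+O(1)$, where $\gamma$ is positive and continuous on $(0,1]$ and tends to one as $\sigma\to0$. Finally,

$$J=\sum_i(a_i')^2/a_i\le\mu\sum_iF(x_i)x_i^2/\sigma^4,$$

so the bound on $J$ holds for every baseline.

The van Trees inequality [15] bounds the Bayes MSE on an interval below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The prior must be absolutely continuous and vanish at the endpoints. The density $\cos^2(\pi x/2)$ on $[-1,1]$ has information $\pi^2$, and the uniform law on the circle is a mixture of its translates. Reveal the translate to the decoder. Projecting an estimate onto the corresponding arc does not increase its error, since $\pi-1>2$. This proves Eq. (11).

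The left side of Eq. (12) may be computed under $P_\phi$. Call the centered sum $U$. For $0<u\le1$,

$$\mathbb Ee^{\pm uU}\le e^{Au^2},\qquad U^{2m}\le\Big(\frac{2m}{eu}\Big)^{2m}\big(e^{uU}+e^{-uU}\big).$$

Taking $u=\sqrt{m/A}$ gives $\mathbb EU^{2m}\le2(4mA/e)^m\le(3mA)^m$.

### Proof of Theorem 1(b)

Here $\sigma$ is of the order of a negative power of $N$, and $\Lambda\to\infty$. The derivative $F'$ has variation $O(1/\sigma)$. The trapezoidal rule therefore gives $\sum_ia_i(\phi)=\Lambda+o(1)$ uniformly in $\phi$.

*Upper bound.* The first term of Eq. (13) is $(1+o(1))(1-\eta)^{-2}\sigma^2/\Lambda$, and $\sigma^2/\Lambda=2\pi\Lambda/(\mu N)^2$. The exceptional event has probability $O(\Lambda^{-m})$ for fixed $\eta$. Split it into three parts.

- Silence contributes at most $(1+o(1))\beta m!/\Lambda^m$, by Eq. (5).
- A spike farther than $\sqrt\sigma$ from $\phi$ has probability at most $\mu Ne^{-1/(2\sigma)}$, which is negligible.
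- Otherwise the squared error is at most $\sigma$, which contributes $o(\Lambda^{-m})$.

Letting $\eta\to0$ proves the upper bound in Eq. (8).

*Lower bound.* Put $A=\min_\phi\sum_ia_i(\phi)$, fix $0<\eta<1$, and let $p=(1-\eta)m!/A^m$. We claim that for large $A$ there is an integer variable $M\in[0,A^2]$ with $\Pr(M=0)\ge p$ whose first $2m+1$ moments are those of a Poisson variable $M'$ of mean $A$.

Suppose this fails along a sequence $A\to\infty$. Farkas' lemma gives polynomials $g$ of degree at most $2m+1$, nonnegative on the integers of $[0,A^2]$, with $pg(0)>\mathbb Eg(M')$. Write

$$g(A+\sqrt A\,u)=\sum_dc_du^d,$$

normalized so that $\sum|c_d|=1$. Along a subsequence the coefficients converge to those of a nonzero polynomial $g_\infty$. It is nonnegative on $\mathbb R$, so its degree is at most $2m$. Let $b\ge0$ be its coefficient of $u^{2m}$.

The inequality $g(\lfloor A^2\rfloor)\ge0$ implies $c_{2m+1}\ge-O(A^{-3/2})$. Hence $g(0)/A^m\le b+o(1)$. Convergence of standardized Poisson moments to those of a standard normal variable $\xi$ now gives

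$$(1-\eta)\,m!\,b\ge\mathbb Eg_\infty(\xi)>0.$$

Let $He_m$ be the monic Hermite polynomial. The polynomial $g_\infty-b\,He_m^2$ has degree at most $2m-1$, so Gaussian quadrature at the zeros of $He_m$ integrates it exactly. The quadrature weights are positive, so $\mathbb Eg_\infty(\xi)\ge b\,\mathbb E\,He_m(\xi)^2=m!\,b$. This contradiction proves the claim.

Draw $M$ independently of $\phi$. Assign each of its spikes independently to neuron $i$ with probability $q_i=a_i/\sum_la_l$. Through order $2m+1$, the joint factorial moments are those of independent Poisson counts with means $Aq_i$. Adding independent Poisson counts with means $a_i-Aq_i$ produces a $k$-uncorrelated population. The added counts all vanish with probability $1-o(1)$, uniformly in $\phi$, so we may ignore them at the cost of that factor.

By Eq. (10), one assigned spike has Fisher information at most $\sum_iq_ix_i^2/\sigma^4\le(1+o(1))/\sigma^2$. Apply Eq. (11) conditionally on each value $M\ge1$, followed by Jensen's inequality. Since $\mathbb EM=A$ and $\Pr(M=0)\to0$, these trials contribute at least $(1-o(1))\sigma^2/\Lambda$. Trials with $M=0$ contribute at least $\beta p$. Letting $\eta\to0$ proves Eq. (8).

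By Eqs. (6) and (11), a width cannot be optimal if $\Lambda/N^{2/(m+1)}$ tends to zero or infinity. Minimizing Eq. (8) therefore gives Eq. (9). ∎

### Proof of Theorem 2

Put $s=N^{-(m-1)/(m+2)}\le1$. The claimed order is $s/N=s^{-1}(Ns)^{-m}$.

*Lower bound.* For $\sigma\ge s$, Eqs. (10) and (11) give $MSE\ge cs/N$ for independent neurons.

Suppose $\sigma<s$. Let $L=2\lceil1/s\rceil$ and $\psi_j=\phi+2\pi j/L$ for $1\le j<L$. Let $\nu_{\phi,\psi}$ be the independent Poisson law with means $\max(a_i(\phi),a_i(\psi))$. This law has two bumps and is symmetric in $\phi$ and $\psi$. With $F_{ij}=e^{-|\phi_i-\psi_j|^2/2s^2}$, the means of $\nu_{\phi,\psi_j}$ exceed those of $P_\phi$ by at most $\mu F_{ij}$. Also,

$$\sum_j\sqrt{F_{ij}}\le C_1,\qquad\sum_iF_{ij}\le CNs.$$

To bound the likelihood ratios, draw independent Poisson variables $n_i$ of mean $2\mu$. Represent a Poisson count of mean $a$ as a binomial with $n_i$ trials and success probability $a/2\mu\in[\epsilon/2,1/2]$. Condition on the $n_i$. In passing from $P_\phi$ to $\nu_{\phi,\psi_j}$, the likelihood ratio of each trial differs from one by at most $F_{ij}/\epsilon$. By convexity,

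$$|\chi_{ij}|\le(1+F_{ij}/\epsilon)^{n_i}-1\le(1+1/\epsilon)^{n_i}F_{ij}.$$

Take $w_{ij}=\sqrt{F_{ij}}/C_1$ and $z_{ij}=C_1(1+1/\epsilon)^{n_i}\sqrt{F_{ij}}$. Then $\mathbb E\sum_iz_{ij}^2\le C_2Ns$. Retain the indices $j$ for which $\sum_iz_{ij}^2\le W:=10C_2Ns$. Each is retained with probability at least $0.9$, and $LW^{-m}=O(s/N)$ is at most one for large $N$.

Apply Lemma 1 to the retained indices and average over the $n_i$. This gives a $2m$-wise independent population with

$$Q_\phi\ge c(Ns)^{-m}\sum_j\tilde\nu_{\phi,\psi_j},$$

where $\tilde\nu_{\phi,\psi_j}\le\nu_{\phi,\psi_j}$ has mass at least $0.9$.

By the symmetry of $\nu$, the measures $\tilde\nu_{\phi,\psi_j}$ and $\tilde\nu_{\psi_j,\phi}$ share mass at least $0.8$. Every estimate satisfies $|\hat\phi-\phi|^2+|\hat\phi-\psi_j|^2\ge|\phi-\psi_j|^2/2$. Pairing $(\phi,j)$ with $(\psi_j,L-j)$ in the average over $\phi$ gives

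$$MSE\ge c(Ns)^{-m}\sum_j|\phi-\psi_j|^2\ge cL(Ns)^{-m}\ge cs/N.$$

*Upper bound.* Take $\sigma=s/10$ and a grid of angles with spacing between $\sigma/2$ and $\sigma$. For each grid point, average the counts of the neurons within $\sigma$ of it, and select the point with the largest average.

At the point nearest $\phi$, this average has mean at least $\mu[\epsilon+(1-\epsilon)e^{-9/8}]$. At points farther than $3\sigma$ from $\phi$, its mean is at most $\mu[\epsilon+(1-\epsilon)e^{-2}]$. By Eq. (12) and a union bound, the selected point is within $3\sigma$ of $\phi$ except with probability $O(\sigma^{-1}(N\sigma)^{-m})=O(s/N)$.

For each grid point $\psi$, also sum the counts of the neurons in $[\psi+4\sigma,\psi+5\sigma]$. On $|\phi-\psi|\le3\sigma$, the mean of this sum increases with $\phi$ at a slope of at least $cN$. Its variance is $O(N\sigma)$. Clip the sum to the range of its mean over this interval, and invert. The resulting estimate has MSE $O(\sigma/N)$ whenever $|\phi-\psi|\le3\sigma$.

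Output the estimate attached to the selected point. At most 13 grid points lie within $3\sigma$ of $\phi$. Summing their mean squared errors and adding the contribution of a wrong selection gives $MSE_k=O(s/N)$. ∎
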